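# The Expected Growth Function of Invariance Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariance hint is a pair of inputs, drawn independently from one random element of a partition, on which an unknown function is known to agree. Fyfe bounded the number of ways that a class of Boolean functions can respond to $n$ hints in the worst case, and asked what happens on average. We answer this for classes of VC dimension $d$.

Making the partition coarser never lowers the expected number of responses. Its supremum, over all such classes, all distributions and all partitions, is

$$\min_{0<z\le1}\ z^{-d}\,(1+2z-z^2)^n,$$

up to a factor polynomial in $n$. The earlier argument from Sauer's lemma gives $+z^2$ in place of $-z^2$. One explicit class, with the one-element partition, attains the new bound for every $n$.

As $d$ grows, the largest number of random hints on which such a class can produce most responses is $(4.1723\ldots+o(1))\,d$. The previous upper bound was $4.55d$.

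# Chapter 1. Introduction

Suppose we show a network pairs of photographs, each pair being two views of one object, and train it to answer both views alike. It succeeds on every pair. Has it learned anything?

That depends on the number of pairs. A flexible network shown only a few could have met almost any list of demands, "alike" for this pair and "different" for that one. We therefore want to count the lists that it can meet.

The simple way is to forget the pairing. There are $2n$ photographs in $n$ pairs, and the VC dimension limits the number of ways to label them. This is the method of Fyfe [8]. It is wasteful, since reversing both labels in a pair leaves the response unchanged. In closing, Fyfe asked whether redundancies become substantial when the pairs are random, and whether the coarseness of the invariant then matters [8, chapter 7].

We find how much redundancy randomness forces on every Boolean class. We then construct a class that has no more than this, up to a polynomial factor.

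## 1. Outline

Chapter 2 reviews the known bounds and states ours. Chapter 3 proves the upper bounds. Chapter 4 constructs the example and reduces its analysis to an operator inequality, which is proved in chapter 5. Chapter 6 assembles the lower bounds.

## 2. Notation

The inputs form a standard Borel space $X$ with distribution $P$. An *invariant* is a partition of $X$ into the fibres $X_\beta$ of a Borel map, with conditional distributions $P_\beta$. As in [8], a *hint* $(x,x')$ is drawn by taking $x$ from $P$, and then $x'$ from the $P_\beta$ for which $x\in X_\beta$. Given $\beta$, the two points are independent. The *universal* invariant has a single element.

The class $G$ is a nonempty set of functions $g\colon X\to\{\pm1\}$. We assume that the tuples on which $G$ realizes a given labelling form a measurable set. The response of $g$ to a hint is $g(x)g(x')$.

The expected growth function $N_I(n)$ is the expected number of distinct response vectors on $n$ independent hints. We put

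$$Q(n)=2^{-n}N_I(n).$$

If each hint receives an independent uniform *target* in $\{\pm1\}$, then $Q(n)$ is the probability that some $g\in G$ matches every target. In particular, $Q$ is non-increasing.

The letters $c,C$ denote positive absolute constants, which may change from line to line. The symbol $[\cdots]$ is the indicator of a condition. Integrals over an angle $\theta\in[-\pi,\pi]$ use the uniform probability measure.

# Chapter 2. Counting Responses

## 1. The Worst Case

Learning from hints, and the VC dimension of a hint, were studied by Abu-Mostafa [1, 2] and Fyfe [8]. If $G$ has VC dimension at most $d$, Sauer's lemma [16] bounds its number of labellings of $j$ points by

$$\sum_{i\le d}\binom ji\le z^{-d}(1+z)^j\qquad(0<z\le1).\tag{2.1}$$

With $j=2n$, there are at most $z^{-d}(1+2z+z^2)^n$ response vectors.

Fyfe used Sauer's lemma to show that at most about $4.7d$ hints can be shattered, and gave an example with $d=2$ that shatters five. Herbster, Rubenstein and Townsend [10] obtained $4.55d$. Beyond that point, the same count makes $Q(n)$ exponentially small.

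Mitchison and Durbin [13] used a similar count for layered networks. For one particular network, the parity machine, the non-rigorous replica method predicts a capacity below their bound [4]. Rotondo, Cosentino Lagomarsino and Gherardi [15] study a different average, the number of linear dichotomies that are constant on each pair. We know of no earlier improvement on (2.1) for random hints that holds for every class.

## 2. The Average Case

Define

$$\phi(z)=\tfrac12(1+2z-z^2)=1-\tfrac12(1-z)^2,\qquad B(n,d)=\min_{0<z\le1}z^{-d}\phi(z)^n.$$

**Theorem 2.1.** *Fix $G$, $P$ and $n$. Replacing the invariant by a coarser one does not decrease $N_I(n)$.*

**Theorem 2.2.** *Let $d\ge1$.*

1. *For every class of VC dimension at most $d$, every distribution, every invariant and every $n\ge1$, we have $Q(n)\le e\sqrt n\,B(n,d)$.*
2. *There are a class $L_d$ of VC dimension $d$ and a distribution such that, under the universal invariant, $Q(n)\ge c\,n^{-3}B(n,d)$ for every $n\ge1$.*

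To locate the point where $Q$ begins to decay, put

$$\delta(z)=\frac{z\phi'(z)}{\phi(z)}=\frac{z(1-z)}{\phi(z)}.$$

On $(0,0.4)$ we have $\delta'=(1-2z-z^2)/(2\phi^2)>0$. The function $\ln\phi(z)-\delta(z)\ln z$ has derivative $-\delta'(z)\ln z>0$ there. It is negative at $0.2074$ and positive at $0.20743$. Let $z_*$ be its root, and let

$$\delta_*=\delta(z_*)<0.2397,\qquad \alpha_*=1/\delta_*=4.1723\ldots.$$

The minimum of $\phi(z)z^{-\delta_*}$ on this interval is at $z_*$, so

$$\phi(z)\ge z^{\delta_*}\quad(0<z<0.4),\qquad\text{with equality at }z_*.\tag{2.2}$$

**Theorem 2.3.** *Fix $\alpha>0$ and let $d\to\infty$.*

1. *If $\alpha>\alpha_*$ and $n\ge\alpha d$, then $Q(n)$ tends to $0$ exponentially fast, uniformly over classes of VC dimension at most $d$, distributions and invariants.*
2. *If $\alpha<\alpha_*$ and $n\le\alpha d$, then $Q(n)\to1$ for the example of theorem 2.2.*

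Several of our tools are borrowed.

- The upper bounds use the interpolation method of Guerra and Toninelli [9] and Franz and Leone [7], in a combinatorial form like that of Bayati, Gamarnik and Tetali [5].
- The class $L_d$ is modelled on Lawrence oriented matroids [12], in the description by walks through a sign matrix given by Ramírez Alfonsín [14].
- The lower bounds use a weighted second moment, as in Achlioptas and Peres [3].
- Ding, Sly and Sun [6] obtained an exact threshold by counting clusters of solutions. Alternating sums were proposed for counting clusters by Kroc, Sabharwal and Selman [11].

The step particular to our problem is that the second moment of an alternating sum becomes a positive integral after a Fourier transform.

# Chapter 3. Upper Bounds

Suppose that some targets have been imposed, and that the set $G'$ of functions matching them is nonempty. Write $x\sim x'$ if $g(x)g(x')$ is the same for all $g\in G'$. This is an equivalence relation. One more hint, with a uniform target, empties $G'$ with probability $\frac12\operatorname{Prob}\{x\sim x'\}$.

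## 1. Coarse and Fine Partitions

*Proof of theorem 2.1.* Points drawn independently from $\mu$ and $\mu'$ are equivalent with probability

$$\sum_E\mu(E)\mu'(E)\le\tfrac12\sum_E\mu(E)^2+\tfrac12\sum_E\mu'(E)^2,$$

where $E$ runs over the equivalence classes of positive mass.

To draw a coarse hint, we may draw a coarse element, then two independent fine elements within it, and then one point from each. Averaging the inequality shows that a coarse hint is no more likely to empty $G'$ than a fine one. We now replace the $n$ fine hints by coarse ones, one at a time, conditioning on the other $n-1$ hints and their targets. ∎

## 2. Trading Hints for Examples

*Proof of part 1 of theorems 2.2 and 2.3.* Draw $i$ hints and $j$ single points, all with independent uniform targets. Let $Q(i,j)$ be the probability that some $g$ matches them all.

On that event, let $F$ be the set of inputs at which all the matching functions agree. Any two points of $F$ are equivalent. For any real $a$, another hint therefore empties $G'$ with probability at least

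$$\tfrac12E\big(P_\beta(F)^2\big)\ge\tfrac12P(F)^2\ge aP(F)-\tfrac12a^2.$$

Another single point does so with probability exactly $P(F)/2$. Hence

$$Q(i+1,j)-Q(i,j)\le2a\big(Q(i,j+1)-Q(i,j)\big)+\tfrac12a^2Q(i,j).$$

Let $\bar Q(\nu,\lambda)$ be the average of $Q(i,j)$ over independent Poisson variables $i,j$ with means $\nu,\lambda$. The inequality becomes

$$\partial_\nu\bar Q\le2a\,\partial_\lambda\bar Q+\tfrac12a^2\bar Q.$$

Take $a=1-z$. Then $e^{-a^2t/2}\bar Q(t,2a(\nu-t))$ is non-increasing for $0\le t\le\nu$. By (2.1), $\bar Q(0,\lambda)\le z^{-d}e^{-a\lambda/2}$. Combining these,

$$e^{-\nu}\frac{\nu^n}{n!}\,Q(n)\le\bar Q(\nu,0)\le e^{a^2\nu/2}\,\bar Q(0,2a\nu)\le z^{-d}e^{-a^2\nu/2}.$$

Set $\nu=n/\phi(z)$ and use $n!\le e\sqrt n\,(n/e)^n$. We get $Q(n)\le e\sqrt n\,z^{-d}\phi(z)^n$, as required.

At $z=z_*$ this bound is $e\sqrt n\,z_*^{\delta_*n-d}$, which gives part 1 of theorem 2.3. ∎

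# Chapter 4. An Example

## 1. The Class

An input $x$ consists of a time $t(x)\in[0,1]$ and a sequence of signs $a_0(x),a_1(x),\ldots$. We order the inputs lexicographically, time first.

The time is uniform, and the signs are independent of it. With probability $\frac12$ they are $(b_1,-b_1,b_2,-b_2,\ldots)$, where the $b_i$ are independent uniform signs. Otherwise they are this sequence with its first term deleted. Thus $E(a_ia_j)=\rho(i-j)$, where $\rho(0)=1$, $\rho(\pm1)=-\frac12$, and $\rho$ vanishes elsewhere. Equivalently,

$$\rho(h)=\int(1-\cos\theta)e^{\mathrm ih\theta}\,d\theta.\tag{4.1}$$

For a finite set $S\subset X$, let $\ell_S(x)$ be the number of points of $S$ strictly below $x$. The class $L_d$ consists of all $g$ for which there is a set $S$, with $|S|\le d$, such that

$$g(x)=a_{\ell_S(x)}(x)\qquad\text{for all }x\notin S.$$

The values on $S$ are free. Note that $L_d\subseteq L_{d+1}$.

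**Lemma 4.1.** *The VC dimension of $L_d$ is $d$.*

*Proof.* Any $d$ points are shattered, by taking them as $S$. Given $x_1<\cdots<x_{d+1}$, suppose that $g(x_j)=-a_{j-1}(x_j)$ for every $j$. We claim that at least $j$ points of $S$ are at or below $x_j$. By induction $\ell_S(x_j)\ge j-1$, and equality forces $x_j\in S$. Hence $|S|\ge d+1$. ∎

## 2. A Signed Count

Draw hints $(x_r,x_r')$, for $1\le r\le n$, from the universal invariant, with targets $y_r$. Almost surely the $2n$ times are distinct. For a set $S$ of sample points, let $k_r=|S\cap\{x_r,x_r'\}|$, and define

$$w_r(S)=[k_r=0]-\tfrac12(-1)^{k_r}+\tfrac12(-1)^{k_r}\,y_r\,a_{\ell_S(x_r)}(x_r)\,a_{\ell_S(x_r')}(x_r'),$$

$$Z_k=\sum_{|S|=k}\ \prod_{r=1}^nw_r(S).$$

If $k_r=0$, then $w_r(S)$ is the indicator that the functions built on $S$ match target $r$. If $k_r>0$, a free value lets us match that target. Therefore

$$\text{if }Z_k\ne0\text{ for some }k\le d,\text{ then some }g\in L_d\text{ matches every target.}\tag{4.2}$$

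Averaging over the targets shows that $EZ_k$ is the coefficient of $z^k$ in $\phi(z)^n$. For real $0\le t\le n/4$, define $\omega_t\in[0,0.23)$ by $\delta(\omega_t)=t/n$.

**Lemma 4.2.** *For integers $1\le k\le n/4$,*

$$EZ_k\ge\frac{\phi(\omega_k)^n\,\omega_k^{-k}}{2e\sqrt k}.$$

*Proof.* Let $c_k=2^nEZ_k$, so that $c_{-1}=0$ and $c_0=1$. Differentiating $(1+2z-z^2)^n$ gives

$$(k+1)c_{k+1}=2(n-k)c_k-(2n-k+1)c_{k-1}.$$

The definition of $\omega_t$ reads $t/\omega_t=2(n-t)-(2n-t)\omega_t$. If $c_k>0$ and $c_{k-1}\le\omega_kc_k$, then

$$(k+1)c_{k+1}\ge\big(2(n-k)-(2n-k+1)\omega_{k+1}\big)c_k\ge(k+1)c_k/\omega_{k+1}.$$

By induction, $\ln c_k\ge\sum_{j=1}^k\ln(1/\omega_j)$. On the other hand, differentiation shows that

$$n\ln\big(2\phi(\omega_k)\big)-k\ln\omega_k=\int_0^k\ln(1/\omega_t)\,dt.$$

To compare the sum with the integral, write

$$\frac1{\omega_t}=\frac{2n}t\cdot\frac{1-\omega_t}{2\phi(\omega_t)}.$$

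For the first factor, the integral exceeds the sum by $\ln(k!\,e^k/k^k)\le\ln(e\sqrt k)$. The second factor is decreasing and lies in $[\frac12,1]$, so its excess is at most $\ln2$. ∎

## 3. The Second Moment

Expand in the targets, writing $Z_k=\sum_UZ_{k,U}\prod_{r\in U}y_r$, where $U$ runs over sets of hints. The term $Z_{k,\emptyset}$ is the constant $EZ_k$. Put

$$V_{k,u}=\sum_{|U|=u}EZ_{k,U}^2,\qquad W_u(z)=\sum_kz^kV_{k,u}.$$

Then $EZ_k^2=\sum_{u\ge0}V_{k,u}$ and $\operatorname{Var}Z_k=\sum_{u\ge1}V_{k,u}$.

From now on, a parameter $z\in(0,1)$ comes with the abbreviations

$$\zeta=\sqrt z,\qquad v=\tfrac12(1-z),\qquad D(\theta)=1-\zeta e^{\mathrm i\theta}.$$

**Lemma 4.3.** *Let $\Delta$ be the simplex of non-negative $l_0,\ldots,l_{2u}$ with sum $1$, of volume $1/(2u)!$. Then*

$$W_u(z)=\binom nu\frac{(2u)!}{4^u}\int_\Delta\int K^{n-u}\prod_{j=1}^{2u}|D(\theta_j)|^2\big(1-\cos(\theta_j-\theta_{j-1})\big)\,d\theta_0\cdots d\theta_{2u}\,dl,$$

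*where*

$$K=\tfrac14(1+z)^2+2v\zeta\sum_jl_j\cos\theta_j+\Big(\zeta\sum_jl_j\sin\theta_j\Big)^2\ \ge0.$$

*Proof.* Fix $U$ and all the times. Let $x^1<\cdots<x^{2u}$ be the points of the hints in $U$. Put

$$b(S)=\prod_{r\in U}\tfrac12(-1)^{k_r}\prod_{r\notin U}\big([k_r=0]-\tfrac12(-1)^{k_r}\big).$$

The average of $\sum_kz^kZ_{k,U}^2$ over the sign sequences is

$$\sum_{S,S'}b(S)b(S')\,\zeta^{|S|+|S'|}\,\big[|S|=|S'|\big]\prod_{j=1}^{2u}\rho\big(\ell_S(x^j)-\ell_{S'}(x^j)\big).$$

Write the indicator as $\int e^{\mathrm i\theta_{2u}(|S|-|S'|)}d\theta_{2u}$. Apply (4.1) to the $j$th factor, with angle $\theta_{j-1}-\theta_j$. Give a sample point $x$ the angle $\theta(x)=\theta_j$ if exactly $j$ of $x^1,\ldots,x^{2u}$ are at or below it. The angles telescope, and the expression becomes

$$\int\Big|\sum_Sb(S)\prod_{x\in S}\zeta e^{\mathrm i\theta(x)}\Big|^2\ \prod_{j=1}^{2u}\big(1-\cos(\theta_j-\theta_{j-1})\big)\,d\theta.$$

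The inner sum factors over the hints. Let $D,D'$ be the values of $D(\theta(x))$ at the two points of a hint. The hint contributes $\frac12DD'$ if it is in $U$, and $1-\frac12DD'$ otherwise.

Now we average over the times. The times of $x^1,\ldots,x^{2u}$ cut $[0,1]$ into intervals whose lengths $l_j$ are uniform on $\Delta$. Every other point independently receives angle $\theta_j$ with probability $l_j$. Each hint outside $U$ thus contributes

$$E\big|1-\tfrac12DD'\big|^2=1-\operatorname{Re}\big((ED)^2\big)+\tfrac14\big(E|D|^2\big)^2.$$

Expanding the right side gives $K$. ∎

The integrand is non-negative, so we can bound it with an operator. Let $R$ be convolution with $1-\cos\theta$ on $L^2$ of the circle. It multiplies the $h$th Fourier coefficient by $\rho(h)$. Functions of $\theta$ will act by multiplication.

Call $(z,s,A)$ *admissible* if, as self-adjoint operators,

$$2\zeta\cos\theta+2\eta\zeta\sin\theta+s\,\bar DRD\ \le\ A+v\eta^2\qquad\text{for all real }\eta.\tag{4.3}$$

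For fixed $z$, the admissible pairs $(s,A)$ form a convex set, which is closed under increasing $A$. Put

$$A^\circ(z,\tau)=\frac{\tau-(1+z)^2/4}{v}.$$

Call $(z,\tau)$ *good at $s$* if $\big(z,\,s,\,A^\circ(z,\tau)+vs^2\big)$ is admissible. We will need two special values:

$$A^\circ\big(z,\phi(\zeta)^2\big)=2\zeta,\qquad A^\circ\big(z,\phi(z)\big)=1+z-v.\tag{4.4}$$

**Lemma 4.4.** *Let $0<z\le\frac14$ and $\frac14\le\tau\le1$. If $(z,\tau)$ is good at $s=\sqrt{\tau u/n}\,/v$, then $W_u(z)\le Cn\,\tau^n$.*

*Proof.* Put $\nu=n/\tau$ and $\sigma=vs$, so that $\nu\sigma^2=u$. Let $Y=\zeta\sum l_j\sin\theta_j$. Since $K\ge0$ and $|Y|\le1$,

$$K^{n-u}\le(n-u)!\,\nu^{u-n}e^{\nu K},\qquad e^{\nu Y^2}\le C\sqrt\nu\int_{-2}^2e^{\nu(2\xi Y-\xi^2)}\,d\xi.$$

Define

$$M_\xi(\theta)=\tfrac14(1+z)^2+2v\zeta\cos\theta+2\xi\zeta\sin\theta-\xi^2.$$

Let $I_\xi$ be the integral in lemma 4.3, with $K^{n-u}$ replaced by $\exp\big(\nu\sum l_jM_\xi(\theta_j)\big)$.

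Expand $\langle1,e^{\nu(M_\xi+\sigma|D|^2R)}1\rangle$ in powers of $\sigma$, by iterating Duhamel's formula. Every term is non-negative, and the term of order $2u$ is $(\nu\sigma)^{2u}I_\xi$. Also,

$$M_\xi+\sigma|D|^2R=D\,(M_\xi+\sigma\bar DRD)\,D^{-1}.$$

The middle operator is self-adjoint, and is at most $\tau+\sigma^2$ by (4.3) with $\eta=\xi/v$. Since $\|D\|\,\|D^{-1}\|\le3$, we get $(\nu u)^uI_\xi\le3e^{n+u}$. Collecting the factors, with $0^0=1$,

$$W_u(z)\le C\sqrt\nu\;\tau^n\cdot\frac{n!\,e^n}{n^n}\cdot\frac{(2u)!\,e^u}{4^u\,u!\,u^u}.$$

By Stirling's formula, the last two factors are at most $C\sqrt n$ and $C$. ∎

# Chapter 5. The Operator Inequality

A single choice of $z$ will not serve for every $u$, and we use seven. Let

$$(z_0,\ldots,z_6)=(z_*^2,\ 0.07,\ 0.11,\ 0.15,\ 0.175,\ 0.19,\ z_*),$$

$$(s_0,\ldots,s_7)=(0,\ 0.2,\ 0.37,\ 0.53,\ 0.67,\ 0.77,\ 0.85,\ \infty).$$

**Theorem 5.1.** *For $0\le i\le6$, the pair $(z_i,z_i^{\delta_*})$ is good at every $s\in[s_i,s_{i+1})$.*

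## 1. A Test

For $s\ge0$ and $p,q>0$, define

$$\begin{aligned}
A_1&=p+\frac zp,\\
A_2&=q+\frac{z(1+s/2)^2}{p+zs/2}-\frac s2+zs,\\
A_3&=\frac{z(1+s/2)^2}{p+s/2}+\frac{z(1-s)^2}q+s-\frac{zs}2.
\end{aligned}$$

**Lemma 5.2.** *The triple $(z,s,A)$ is admissible if $A\ge\max(A_1,A_2,A_3)$ and*

$$\frac zp\le v,\qquad\frac z{p+s/2}+\frac zq\le v.\tag{5.1}$$

*Proof.* In Fourier coefficients, $(Df)_h=f_h-\zeta f_{h-1}$. The right side of (4.3) minus the left is therefore a Hermitian tridiagonal matrix $J$, with

$$J_{hh}=A+v\eta^2-s\rho(h)-zs\rho(h+1),\qquad|J_{h-1,h}|^2=z\big((1-s\rho(h))^2+\eta^2\big).$$

Set $\gamma_1=p+s/2$, $\gamma_{-1}=q$ and $\gamma_{-2}=p+zs/2$, and set $\gamma_h=p$ for every other $h\ne0$. If $h'$ is the neighbour of $h$ nearer to $0$, use

$$2|J_{hh'}||f_h||f_{h'}|\le\gamma_h|f_h|^2+\gamma_h^{-1}|J_{hh'}|^2|f_{h'}|^2.$$

It suffices that the total coefficient charged to each $|f_h|^2$ be at most $J_{hh}$.

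For the terms free of $\eta$, this says $A_3\le A$ at $h=0$, $A_2\le A$ at $h=-1$, and $A_1\le A$ elsewhere. For the terms in $\eta^2$, it follows from (5.1). ∎

## 2. The Three Ranges

*Proof of theorem 5.1.*

**Small $s$.** We prove a little more than we need here:

$$(z,\,s,\,2\zeta+0.45s^2)\text{ is admissible for }0.2\le\zeta\le0.21,\quad0\le s\le0.2.\tag{5.2}$$

Since $v>0.477$ in this range, (5.2), (4.4) and (2.2) give the case $i=0$.

Take $p=\zeta+0.3s$ and $q=\zeta+(0.8-\zeta-z/2)s$. Both are at least $\zeta$, and $2\zeta<v$, so (5.1) holds. The identity $zr^2/\gamma=2\zeta r-\gamma+(\gamma-\zeta r)^2/\gamma$ gives

$$\begin{aligned}
A_1&=2\zeta+\frac{0.09s^2}p,\\
A_2&=2\zeta+\frac{(0.3+z/2-\zeta/2)^2s^2}{p+zs/2},\\
A_3&=2\zeta-0.6s+\frac{(0.8-\zeta/2)^2s^2}{\zeta+0.8s}+\frac{(0.8-z/2)^2s^2}q.
\end{aligned}$$

Thus $A_2\le A_1\le2\zeta+0.45s^2$. For $A_3$ it is enough that

$$\frac{0.49s}{0.2+0.8s}+\frac{0.61s}{0.2+0.56s}\le0.6+0.45s.$$

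The left side is increasing. It is below $0.6$ at $s=0.16$, and below $0.664<0.6+0.45(0.16)$ at $s=0.2$. This proves (5.2).

**Large $s$.** Let $z=z_*$, $s\ge0.85$ and $x=1-s$. By (4.4), the required value of $A$ is

$$A=1+z-v+vs^2=s+z(s+2x)+vx^2.$$

Take $p=s$ and $q=(1-z)(3s-2zx)/(2+z)$. Substituting $1=s+x$ in the numerators gives

$$\begin{aligned}
A-A_1&=x^2\Big(v-\frac zp\Big),\\
A-A_2&=x^2\Big(v-\frac z{p+zs/2}\Big),\\
A-A_3&=x^2\Big(v-\frac z{p+s/2}-\frac zq\Big).
\end{aligned}$$

Only (5.1) remains, and its first part is clear. The left side of its second part is

$$\frac{2z}{3s}+\frac{z(2+z)}{(1-z)\big(3s-2z(1-s)\big)}.$$

This decreases in $s$, and at $s=0.85$ it increases in $z$. At $s=0.85$ and $z=0.2075$ it is below $0.3951$, while $v>0.396$.

**Intermediate $s$.** Let $1\le i\le5$ and $z=z_i$. Since $\delta_*<0.2397$, the five values of $A^\circ(z_i,z_i^{\delta_*})$ are at least

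$$A_i^\circ=0.5213,\quad0.6317,\quad0.7152,\quad0.7596,\quad0.7841.$$

Let $m$ be the midpoint of $[s_i,s_{i+1}]$, and let $T(s)=A_i^\circ+v(2ms-m^2)$. This line lies below $A_i^\circ+vs^2$. By convexity, it suffices that $(z,s,T(s))$ be admissible at the two endpoints.

Table 5.1 supplies $p$ and $q$ for each endpoint. The $A_j$ are rounded up, and $T$ is rounded down. The column $H$ is the larger of the two left sides in (5.1), rounded up.

| $z$ | $s$ | $p$ | $q$ | $A_1$ | $A_2$ | $A_3$ | $T(s)$ | $H$ | $v$ |
|---|---|---|---|---|---|---|---|---|---|
| .07 | .20 | .310 | .350 | .5359 | .5312 | .5276 | .5365 | .371 | .465 |
| .07 | .37 | .410 | .500 | .5808 | .5734 | .5779 | .5815 | .258 | .465 |
| .11 | .37 | .438 | .496 | .6892 | .6888 | .6857 | .6897 | .399 | .445 |
| .11 | .53 | .555 | .658 | .7532 | .7527 | .7525 | .7538 | .302 | .445 |
| .15 | .53 | .568 | .622 | .8321 | .8315 | .8317 | .8325 | .422 | .425 |
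| .15 | .67 | .684 | .773 | .9033 | .9026 | .9033 | .9039 | .342 | .425 |
| .175 | .67 | .689 | .743 | .9430 | .9425 | .9417 | .9437 | .407 | .4125 |
| .175 | .77 | .777 | .855 | 1.0023 | 1.0024 | 1.0024 | 1.0031 | .356 | .4125 |
| .19 | .77 | .779 | .833 | 1.0230 | 1.0220 | 1.0221 | 1.0235 | .392 | .405 |
| .19 | .85 | .853 | .926 | 1.0758 | 1.0757 | 1.0758 | 1.0760 | .354 | .405 |

TABLE 5.1

In every row $A_1,A_2,A_3\le T(s)$ and $H\le v$, so lemma 5.2 applies. ∎

## 3. Decreasing $z$

**Lemma 5.3.** *If $(z,\phi(z))$ is good at $s$, then so is $(z',\phi(z'))$ for $0<z'\le z$.*

*Proof.* Substitute $A=1+z-v+vs^2$ and $2\zeta\cos\theta=1+z-|D|^2$ in (4.3). Multiply by $\bar D^{-1}$ on the left and $D^{-1}$ on the right. We obtain the equivalent inequality

$$sR+\frac{1-s^2-\eta^2}2\operatorname{Re}\Psi(\zeta e^{\mathrm i\theta})+\eta\operatorname{Im}\Psi(\zeta e^{\mathrm i\theta})\le1,\qquad\Psi(w)=\frac{1+w}{1-w}.$$

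The operator $R$ commutes with rotations, so the inequality survives any shift of $\theta$. Average these shifts against the Poisson kernel. Since $\Psi$ is analytic in the unit disc, this replaces $\zeta$ by any smaller radius. ∎

# Chapter 6. Lower Bounds

We first need a rule for choosing among seven pairs $(z_i',\tau_i')$, $0\le i\le6$, that are non-decreasing in both coordinates. For a given $u$, the numbers

$$\lambda_i=\frac{2\sqrt{\tau_i'u/n}}{1-z_i'}$$

are non-decreasing. *Select* the largest $i$ with $\lambda_i\ge s_i$. Then $\lambda_i\in[s_i,s_{i+1})$, and $\lambda_i$ is the value of $s$ required by lemma 4.4.

## 1. The Growth Function

*Proof of part 2 of theorem 2.2.* First suppose that $d\le\delta_*n$. Put $\omega=\omega_d\le z_*$ and $M=\phi(\omega)^n\omega^{-d}$. Define

$$(z_i',\tau_i')=\begin{cases}(z_i,\ z_i^{\delta_*})&\text{if }z_i\le\omega,\\(\omega,\ \phi(\omega))&\text{otherwise.}\end{cases}$$

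By (2.2), these pairs are non-decreasing. Pair $i$ is good throughout $[s_i,s_{i+1})$. In the first case this is theorem 5.1. In the second, that theorem and (2.2) show that $(z_i,\phi(z_i))$ is good, and we apply lemma 5.3.

Each pair also satisfies $(\tau_i')^n(z_i')^{-d}\le M$. This is an equality in the second case. In the first,

$$z_i^{\delta_*n-d}\le\omega^{\delta_*n-d}\le M.$$

Lemma 4.4, applied to the selected pair, gives

$$V_{d,u}\le(z_i')^{-d}\,W_u(z_i')\le CnM$$

for every $u$. Hence $EZ_d^2\le Cn^2M$. By (4.2), the Cauchy–Schwarz inequality and lemma 4.2,

$$Q(n)\ge\frac{(EZ_d)^2}{EZ_d^2}\ge c\,n^{-3}M\ge c\,n^{-3}B(n,d).$$

Now suppose that $d>\delta_*n$ and $n\ge5$. Apply the above to the subclass $L_{d'}$, where $d'=\lfloor\delta_*n\rfloor$. Its value of $M$ is at least $\omega_{d'}$ by (2.2), and $\omega_{d'}\ge c$ because $d'/n\ge\delta_*/2$. Since $B(n,d)\le1$, the claim follows. For $n\le4$, use $Q(n)\ge2^{-n}$. ∎

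## 2. The Capacity

*Proof of part 2 of theorem 2.3.* Since $Q$ is non-increasing, we may take $n=\lfloor\alpha d\rfloor$ with $\alpha$ close to $\alpha_*$. For large $d$, we then have $\zeta:=\omega_d\in(z_*,0.21]$. Put $z=\zeta^2$ and $\Lambda=\phi(\zeta)^{2n}$.

Let $k$ range over the integers in $[d-\sqrt n,\,d]$. The function $n\ln\phi(w)-k\ln w$ is stationary at $\omega_k$ and has second derivative $O(n)$ nearby. Also $|\zeta-\omega_k|=O(n^{-1/2})$. Lemma 4.2 therefore gives $z^k(EZ_k)^2\ge c\Lambda/n$.

If no function matches the targets, all these $Z_k$ vanish. Hence

$$\big(1-Q(n)\big)\,c\,n^{-1/2}\Lambda\ \le\ \sum_kz^k\operatorname{Var}Z_k\ =\ \sum_{u\ge1}\sum_kz^kV_{k,u}.$$

We will show that the right side is $o(n^{-1/2}\Lambda)$.

**Terms with $u>n^{1/3}$.** Use the pairs $(z_i,z_i^{\delta_*})$ for $i\ge1$. For $i=0$ use $(z,\tau)$, where

$$\tau=\frac{\phi(\zeta)^2}{1+u/(20n)}.$$

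These pairs are non-decreasing, since $z\le0.0441$ and $\tau<0.48<z_1^{\delta_*}$.

Suppose that $i=0$ is selected, and let $s=\lambda_0<0.2$. By (4.4),

$$A^\circ(z,\tau)+vs^2=2\zeta+0.95\,vs^2\ge2\zeta+0.45s^2.$$

So (5.2) and lemma 4.4 give $W_u(z)\le Cn\Lambda e^{-u/21}$.

Suppose instead that $i\ge1$ is selected. By (2.2), $\Lambda\ge z^{\delta_*n}$, so lemma 4.4 gives

$$z^kV_{k,u}\le Cn\,z^kz_i^{\delta_*n-k}\le Cn\Lambda\,(z/z_i)^{k-\delta_*n}.$$

Here $z/z_i\le0.63$, and $k-\delta_*n$ grows linearly in $n$. In both cases the total contribution is negligible.

**Terms with $1\le u\le n^{1/3}$.** We estimate lemma 4.3 directly. Put $\epsilon=\sum l_j(1-\cos\theta_j)$. Then $(\sum l_j\sin\theta_j)^2\le2\epsilon$, and $2v\zeta-2z>0.1$, so

$$K\le\phi(\zeta)^2-0.1\,\epsilon\le\phi(\zeta)^2\exp\Big(-c\sum l_j\theta_j^2\Big).$$

Use $|D|^2\le2$ and $1-\cos(\theta_j-\theta_{j-1})\le\theta_j^2+\theta_{j-1}^2$. The product expands into $4^u$ monomials. Each contains at least $u$ of the $2u+1$ angles, with exponent $2$ or $4$.

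Integrating an angle that appears gives at most $C(1+nl_j)^{-3/2}$. Integrating one that does not gives at most $C(1+nl_j)^{-1/2}$.

Split $\Delta$ according to its largest coordinate, which is at least $1/(2u+1)$. The factor for that coordinate is at most $Cu/n$ or $Cu/\sqrt n$, respectively. Integrating each other coordinate over $[0,1]$ gives at most $C/n$ or $C/\sqrt n$. Thus

$$W_u(z)\le\binom nu(2u)!\,C^u\,n^{-u-(u+1)/2}\,\Lambda\le n^{-1/2}\Lambda\Big(\frac{Cu}{\sqrt n}\Big)^u.$$

The sum over $1\le u\le n^{1/3}$ is $o(n^{-1/2}\Lambda)$, as required. ∎

# Chapter 7. Conclusions

On average, a coarser invariant permits at least as many responses as a finer one. Even under the coarsest, random hints change the factor $1+2z+z^2$ of Sauer's bound to $1+2z-z^2$. No bound in terms of $n$ and the VC dimension alone can improve on this by more than a polynomial factor.

The example also answers our opening question. Its distribution is unchanged when the signs of an input are all reversed, so every target vector is equally likely to be matched. Hence, given $4.17d$ hints of the universal invariant, with probability tending to $1$ some function of $L_d$ agrees on every pair. Yet each function of $L_d$ takes the values $\pm1$ with equal probability, and so violates a fresh hint exactly half of the time.

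## 1. Further Study

The polynomial gap in theorem 2.2 remains open. We have treated only Boolean functions and random hints. Matching most targets is weaker than matching all of them, so theorem 2.3 does not determine the worst-case VC dimension of hints. Finally, $L_d$ was built for this purpose, and we do not know whether any familiar class of networks reaches $\alpha_*$.
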